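\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\begin{document}
\title[Critical dimensions for asymptotic freeness]{Critical dimensions for the asymptotic freeness of operator valued random matrices}
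\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu proved that Wigner matrices with conditionally independent entries are asymptotically free with amalgamation from block diagonal constant matrices of fixed block size. We study how far this restriction can be relaxed. If the entries of an $n\times n$ Wigner matrix come from a bounded exchangeable sequence which is conditionally independent over $\C$, then asymptotic freeness in norm from all contractions in $M_n(M_d)$ holds exactly when $d=o(n)$, or exactly when $d=o(n^2)$, or for all $d$. Without exchangeability, every threshold $n^\alpha$ with $\alpha\geq1$ occurs. We also show that, for bounded entries and constants over a general $C^*$-algebra, Liu's theorem holds for blocks of size $o(n)$ and can fail for blocks of size proportional to $n$.
\end{abstract}
\maketitle

\section{Introduction}

Voiculescu discovered that independent Gaussian random matrices are asymptotically free from each other and from constant diagonal matrices \cite{V}. Dykema extended this to general independent entries and to block diagonal constants with blocks of a fixed size \cite{Dy}. For classical entries and scalar constants, the restriction on the shape of the constants later turned out to be unnecessary, see \cite{AGZ,MS}. In another direction, Shlyakhtenko \cite{Sh} and Ryan \cite{Ry} considered matrices whose entries do not commute.

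Liu \cite{Liu} placed these models in an operator valued framework. His entries are only assumed to be conditionally independent over a $C^*$-algebra $\B$. This allows classical, free and $q$-Gaussian entries, and it leaves many mixed moments undetermined. Nevertheless, the matrices converge to a $\B$-valued semicircular family which is free from the constants, provided that the constants in $M_n(\B)$ are diagonal or block diagonal with a fixed block size. The $\B$-valued moments converge in norm. Quantitative results for free or exchangeable entries were obtained in \cite{BC,BM}, and Shlyakhtenko showed that strong convergence fails for fermionic entries \cite{Sh2}.

There are reasons to expect that some restriction on operator valued constants is needed. Curran and Speicher \cite{CS} showed that conjugation by a classical Haar unitary need not produce asymptotic freeness over an infinite dimensional algebra, while conjugation by a Haar quantum unitary does. Collins and Yuan \cite{CY} compared Ginibre matrices with circular elements in the presence of constants from $M_n(M_d)$. When $d<n$ are powers of a common integer, they obtained a norm error of order $d/n$. They also used permutations of tensor factors to bound individual contractions from below.

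Our aim is to find the exact dimension $d$ at which freeness breaks down for conditionally independent entries. It is not always of order $n$, and it depends on the mixed moments which Liu's hypotheses leave undetermined.

Let $Y_n=n^{-1/2}(x_{ij})_{i,j=1}^n$ be a selfadjoint matrix with entries in a $C^*$-probability space $(\A_0,\varphi)$. We regard it as an element of $M_n\otimes M_d\otimes\A_0$, with the $M_d$-valued expectation $\E_n=\tr_n\otimes\id\otimes\varphi$. Let $\hY$ be an $M_d$-valued semicircular element whose variance is the identity map and which is free from $M_n\otimes M_d$ over $M_d$, with respect to an expectation $\EE$ extending $\tr_n\otimes\id$. Put
\[
\Delta_m(n,d)=\sup\big\|\E_n[D_mY_n\cdots D_1Y_nD_0]-\EE[D_m\hY\cdots D_1\hY D_0]\big\|,
\]
where $D_0,\dots,D_m$ range over the contractions in $M_n\otimes M_d$. We say that $(Y_n)$ has \emph{critical exponent} $\alpha$ if, for every sequence $(d_n)$,
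\[
\Delta_m(n,d_n)\to0\ \text{ for all } m\qquad\Longleftrightarrow\qquad d_n=o(n^\alpha).
\]
If the left side holds for every sequence $(d_n)$, the critical exponent is $\infty$.

A word in the symbols $x_k,x_k^*$ is \emph{paired} if each index in it occurs exactly twice. A paired word is \emph{balanced} if each index occurs once with a star and once without. It is \emph{crossing} if the pair partition given by its indices is crossing. Our main result is the following trichotomy.

\begin{theorem}\label{main}
Let $(x_k)_{k\geq1}$ be a norm bounded sequence in $(\A_0,\varphi)$ such that
\begin{itemize}
\item[X1)] $\varphi(x_k)=0$ and $\varphi(x_k^*x_k)=\varphi(x_kx_k^*)=1$,
\item[X2)] the joint $*$-distribution is invariant under permutations of the indices,
\item[X3)] the $x_k$ are conditionally independent over $\C$.
\end{itemize}
Let $Y_n=n^{-1/2}(x_{ij})$, where the $x_{ij}$ with $i>j$ are distinct members of the sequence, $x_{ji}=x_{ij}^*$ and $x_{ii}=0$. Then $(Y_n)$ has critical exponent $1$, $2$ or $\infty$. More precisely:
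\begin{enumerate}
\item If some balanced crossing word has nonzero expectation, the exponent is $1$.
\item If there is no such word, but some paired word which is not balanced has nonzero expectation, the exponent is $2$.
\item Otherwise, the exponent is $\infty$.
\end{enumerate}
\end{theorem}

All three cases occur. Bounded classical i.i.d.\ variables belong to case (1), since $\varphi(x_1x_2x_1^*x_2^*)=1$. So do $q$-Gaussian variables with $-1\leq q<1$ and $q\neq0$. Free selfadjoint variables belong to case (2), and free Haar unitaries belong to case (3). Case (3) means that all paired words have the same expectations as for a circular system. Thus, among these sequences, only those whose paired moments are already free and circular allow all bounded matrix valued constants.

The error is measured in norm, as in \cite{Liu}, and this matters for the exponent $2$: see Remark \ref{trace}. Our results concern thresholds. We do not claim optimal rates below the threshold, and our rate $\sqrt{d/n}$ in case (1) is weaker than the Gaussian rate of \cite{CY}.

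We prove two further results. The first concerns Liu's setting, with bounded entries over an arbitrary $\B$ and no exchangeability. Bounded constants may have diagonal blocks of any size $o(n)$, and $o(n)$ cannot be replaced by a small multiple of $n$ (Theorem \ref{blocks}). If $\B$ is commutative or finite dimensional, no block structure is needed. The second shows that the trichotomy depends on exchangeability. For every real $\alpha\geq1$ we construct matrices with conditionally independent Haar unitary entries and critical exponent $\alpha$ (Theorem \ref{all}).

Section 2 contains the definitions. In Section 3 we reduce the error to explicit remainder terms. Section 4 proves Theorem \ref{main}. Section 5 treats growing blocks, and Section 6 constructs the matrices with a prescribed exponent.

\section{Preliminaries}

A $\B$-valued probability space $(\A,\E:\A\to\B)$ consists here of $C^*$-algebras $\B\subset\A$ with a common unit and a conditional expectation $\E$. We identify $\B$ with $I_n\otimes\B\subset M_n(\A)$ and put $\E_n=\tr_n\otimes\E$. The entries of a matrix $D$ are written $D(i,j)$, and $[n]=\{1,\dots,n\}$.

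\begin{definition}[\cite{Liu}]
A family of $*$-subalgebras of $\A$ containing $\B$ is \emph{conditionally independent} if
\[
\E[a_1a_2a_3]=\E[a_1\E[a_2]a_3]
\]
whenever $a_1,a_3$ lie in the algebra generated by one subfamily and $a_2$ lies in the algebra generated by a disjoint subfamily. For random variables, one uses the $*$-algebras they generate with $\B$.
\end{definition}

\begin{definition}\label{wigner}
Matrices $Y(s)=n^{-1/2}(x_{ij}(s))\in M_n(\A)$, $s\in S$, form a \emph{Wigner family} with variances $\eta_s$ and bound $K\geq1$ if
\begin{itemize}
\item[Y1)] $x_{ji}(s)=x_{ij}(s)^*$,
\item[Y2)] $\E[x_{ij}(s)]=0$,
\item[Y3)] $\E[x_{ij}(s)\,b\,x_{ji}(s)]=\eta_s(b)$ for $i\neq j$ and $b\in\B$,
\item[Y4)] $\|x_{ij}(s)\|\leq K$,
\item[Y5)] the $x_{ij}(s)$ with $i\geq j$, $s\in S$, are conditionally independent.
\end{itemize}
\end{definition}

These are the hypotheses of \cite[Theorem 1.1]{Liu} in the $C^*$-setting, except that the diagonal variances are not prescribed. We call $\{i,j\}$ the \emph{edge} of $x_{ij}(s)$, and a \emph{loop} if $i=j$. By Y2) and Y5), a product of entries and elements of $\B$ has expectation zero if some edge occurs in it exactly once. We call this the \emph{singleton property}. The matrices of Theorem \ref{main} satisfy Definition \ref{wigner} with $\A=\B\otimes_{\min}\A_0$ and $\eta=\id$, for any $\B$.

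Let $(\hY_s)$ be $\B$-valued semicircular elements with variances $\eta_s$, free over $\B$ from each other and from $(M_n(\B),\E_n)$. Their mixed moments with $D_0,\dots,D_m\in M_n(\B)$ are given by the moment-cumulant formula \cite{Sp}:
\begin{equation}\label{free}
\EE[D_m\hY_{s_m}\cdots D_1\hY_{s_1}D_0]=\sum_{\pi\in NC_2(m)}\E_n[D_\pi].
\end{equation}
Here $NC_2(m)$ is the set of noncrossing pair partitions. The matrix $D_\pi$ is obtained by repeatedly replacing an innermost pair $\hY_sD\hY_{s'}$ of $\pi$ by $\delta_{ss'}\eta_s(\E_n[D])$. We write
\[
\Delta=\E_n[D_mY(s_m)\cdots Y(s_1)D_0]-\EE[D_m\hY_{s_m}\cdots\hY_{s_1}D_0].
\]

\begin{notation}
Unless stated otherwise, the $D_u$ are contractions. The letter $C$, and the constants in $O(\cdot)$, depend only on $m$ and $K$. For a state $\omega$ on $\B$, $a\in\A$ and $Z\in M_n(\A)$, put
\[
\|a\|_\omega^2=\omega(\E[a^*a]),\qquad
\|Z\|_\omega^2=\omega(\E_n[Z^*Z])=\frac1n\sum_{i,j}\|Z(i,j)\|_\omega^2 .
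\]
We will use that $\|b\|\leq2\sup_\omega|\omega(b)|$ for $b\in\B$.
\end{notation}

\section{Some combinatorial estimates}

For general constants there are too many index sequences to estimate the terms of a moment one by one. We start instead from the method of M\"obius inversion and tensor factorization that Pisier used for $p$-orthogonal sums \cite{Pi}.

Write $Y(s)=\sum_eX_e(s)$, where $X_e(s)$ retains the entries with edge $e$. These matrices are selfadjoint, $\|X_e(s)\|\leq Kn^{-1/2}$ and $\sum_eX_e(s)^2\leq K^2$. If the last sum runs only over loops, it is at most $K^2/n$. For a partition $\sigma$ of $[m]$ let
\[
T_\sigma=\sum D_mX_{e_m}(s_m)\cdots D_1X_{e_1}(s_1)D_0,
\]
where $(e_1,\dots,e_m)$ runs over the sequences that are constant on each block of $\sigma$.

\begin{lemma}\label{rowcol}
If $\sigma$ has no singleton, then $\|T_\sigma\|\leq K^mn^{|\sigma|-m/2}$. The bound remains valid if the edge of each block is restricted to a prescribed set. It improves by a factor $1/n$ if one of these sets consists of loops.
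\end{lemma}

\begin{proof}
For each block $V$ take a separate tensor factor with matrix units $\theta^V_{e,e'}$, indexed by the edges and an extra symbol $0$. For $u\in V$ put $G_u=\sum_eX_e(s_u)\otimes\theta_{u,e}$, where $\theta_{u,e}$ is $\theta^V_{e,0}$ if $u=\min V$, is $\theta^V_{0,e}$ if $u=\max V$, and is $\theta^V_{e,e}$ otherwise. Then
\[
D_mG_m\cdots D_1G_1D_0=T_\sigma\otimes\bigotimes_V\theta^V_{0,0}.
\]
At the two ends of a block, $\|G_u\|=\|\sum_eX_e(s_u)^2\|^{1/2}$. At the other $m-2|\sigma|$ positions, $\|G_u\|=\max_e\|X_e(s_u)\|$. All the assertions follow.
\end{proof}

\begin{lemma}\label{sym}
The moment $\E_n[D_mY(s_m)\cdots Y(s_1)D_0]$ has norm at most $C$. It changes by $O(n^{-1/2})$ if we delete the diagonal entries and multiply all entries with edge $e$ by $\xi_e$, where the $\xi_e$ are independent uniform signs, tensor independent from $\A$.
\end{lemma}

\begin{proof}
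Group the sequences $(e_u)$ by their kernel $\pi$, the partition of $[m]$ into sets of positions with equal edges. By the singleton property, only partitions without singletons contribute. By M\"obius inversion, the sum over the kernel $\pi$ is $T_\pi+\sum_{\sigma>\pi}\mu(\pi,\sigma)T_\sigma$. Lemma \ref{rowcol} now shows that the moment equals $\sum_\pi\E_n[T_\pi]+O(n^{-1/2})$, where $\pi$ runs over the pair partitions. In particular it is bounded. The same argument applies to the modified matrices. For a pair partition, the signs do not change $T_\pi$, and deleting the loops changes it by $O(1/n)$.
\end{proof}

In all upper bounds we make this modification. The algebras belonging to different edges remain conditionally independent, as one checks on elementary tensors. We still have $\E[x_{ij}(s)bx_{ji}(s')]=\delta_{ss'}\eta_s(b)$ for $i\ne j$. A product in which some edge occurs an odd number of times now has expectation zero. The other products of off-diagonal entries and elements of $\B$ keep their expectations.

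We next define analogues of the Wick words of Fock space models, cf.\ \cite{BKS}.

\begin{notation}
Let $f=(o_k,i_k,\dots,o_1,i_1)\in[n]^{2k}$, $p\in[n]$ and $o_0=p$. We call $f$ \emph{admissible} if the edges $\{o_u,i_u\}$ are distinct and none is a loop. For given $s_1,\dots,s_k$ put
\[
w_p(f)=x_{o_ki_k}(s_k)D_{k-1}(i_k,o_{k-1})\cdots x_{o_1i_1}(s_1)D_0(i_1,o_0).
\]
Let $W(D_k,\dots,D_0)$ be the matrix with $(a,p)$ entry
\[
n^{-k/2}\sum_{f\text{ admissible}}D_k(a,o_k)w_p(f).
\]
In particular $W(D_0)=D_0$.
\end{notation}

The $(a,p)$ entry of $Y(s)W(D_k,\dots,D_0)$ is
\[
n^{-(k+1)/2}\sum_{j}\sum_{f\text{ admissible}}x_{aj}(s)D_k(j,o_k)w_p(f).
\]
Either the edge $\{a,j\}$ is new, or it equals exactly one edge $\{o_t,i_t\}$. Hence
\begin{equation}\label{split}
Y(s)W(D_k,\dots,D_0)=W(1,D_k,\dots,D_0)+\sum_{t=1}^k(R^+_{k,t}+R^-_{k,t}),
\end{equation}
where $s_{k+1}=s$, the matrix $R^+_{k,t}$ collects the terms with $(o_t,i_t)=(j,a)$, and $R^-_{k,t}$ collects those with $(o_t,i_t)=(a,j)$.

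Fix $k$, $t$ and a sign. Let $g$ be $f$ with its $t$-th pair removed, so that $f$ is determined by $(a,j,g)$. For admissible $g$, let $J=J(a,g)$ be the set of $j$ for which $f$ is admissible. It omits at most $k$ elements of $[n]$. Put
\begin{equation}\label{rem}
v_{a,p,g}=\sum_{j\in J}x_{aj}(s)D_k(j,o_k)w_p(f),\qquad
\R^\pm_{k,t}=n^{-k-2}\sum_{a,p}\sum_{g\text{ admissible}}\|v_{a,p,g}\|_\omega^2 .
\end{equation}
The edges occurring an odd number of times in a term of $v_{a,p,g}$ are exactly those of $g$. So $v_{a,p,g}$ and $v_{a,p,g'}$ are orthogonal unless $g$ and $g'$ have the same set of edges. At most $2^{k-1}(k-1)!$ sequences share a set of edges. Therefore, for $k\leq m$,
\begin{equation}\label{orth}
\|R^\pm_{k,t}\|_\omega^2\leq C\,\R^\pm_{k,t}.
\end{equation}

\begin{lemma}\label{nested}
Let $k\geq1$, and let $b(f)\in\B$ be positive for $f\in[n]^{2k}$. Suppose that $\frac1n\sum_{o_k}b(f)\leq\beta$ for every choice of the other indices. Then
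\[
n^{-k}\sum_{f\text{ admissible}}\E[w_p(f)^*b(f)w_p(f)]\leq K^{2k}\beta .
\]
\end{lemma}

\begin{proof}
Apply conditional independence from the middle outwards. The summand becomes $\Theta_1\circ\dots\circ\Theta_k(b(f))$, where
\[
\Theta_u(b)=D_{u-1}(i_u,o_{u-1})^*\,\eta_{s_u}(b)\,D_{u-1}(i_u,o_{u-1}).
\]
This expression is positive for every $f$, so we may drop admissibility. Now sum over $o_k,i_k,o_{k-1},\dots,i_1$ in this order, using $\eta_s(1)\leq K^2$ and $\sum_iD(i,o)^*D(i,o)\leq1$.
\end{proof}

\begin{lemma}\label{contraction}
For $1\leq k\leq m$,
\[
\big\|R^+_{k,k}-\delta_{ss_k}\eta_s(\E_n[D_k])\,W(D_{k-1},\dots,D_0)\big\|_\omega^2\leq C/n .
\]
\end{lemma}

\begin{proof}
Put $b_j=\delta_{ss_k}\eta_s(D_k(j,j))$, $z_j=x_{aj}(s)D_k(j,j)x_{ja}(s_k)-b_j$ and $y=D_{k-1}(a,o_{k-1})w_p(g)$. The $(a,p)$ entry of the difference is
\[
n^{-(k+1)/2}\sum_{g\text{ admissible}}\Big(\sum_{j\in J}z_j-\sum_{j\notin J}b_j\Big)y .
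\]
For $j\in J$ the elements $z_j$ are centered, and they belong to distinct edges which do not occur in $g$. So the $z_jy$ are orthogonal. Since $\|z_j\|\leq2K^2$ and $J$ omits at most $k$ indices, the summand for $g$ has squared norm at most $Cn\|y\|_\omega^2$. The argument for \eqref{orth} bounds the left side by $Cn^{-k-1}\sum_{a,p,g}\|y\|_\omega^2$. Sum over $a$ first and, if $k>1$, apply Lemma \ref{nested}. This gives $\sum_{a,g}\|y\|_\omega^2\leq Cn^{k-1}$ for each $p$.
\end{proof}

We call $\R^+_{k,t}$ for $t<k$, and $\R^-_{k,t}$ for $t\leq k$, the \emph{remainders}.

\begin{proposition}\label{reduction}
Let $\D$ be a $C^*$-algebra with $\B\subset\D\subset M_n(\B)$. Let $\R$ be the supremum of the remainders with $k<m$, formed with the state $\omega$ and with contractions from $\D$. Then, for all contractions $D_0,\dots,D_m\in\D$,
\[
|\omega(\Delta)|^2\leq C\,(n^{-1}+\R).
\]
\end{proposition}

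\begin{proof}
Starting from $W(D_0)$, multiply by the factors of the word from right to left. Multiplication by a constant changes the first argument of a Wick word. By \eqref{split}, \eqref{orth} and Lemma \ref{contraction}, multiplication by $Y(s)$ turns $W(D'_k,\dots,D'_0)$ into
\[
W(1,D'_k,\dots,D'_0)+\delta_{ss'}W\big(\eta_s(\E_n[D'_k])D'_{k-1},D'_{k-2},\dots,D'_0\big)+Z .
\]
Here $s'$ labels the leftmost entries of the Wick word, the second term is absent if $k=0$, and $\|Z\|_\omega^2\leq C(n^{-1}+\R)$. All arguments stay in $\D$ and have norm at most $K^m$.

We do not expand an error $Z$ further. Its contribution is $\omega(\E_n[PZ])$, where $P$ is the rest of the word. By the Cauchy--Schwarz inequality and Lemma \ref{sym}, its modulus is at most $\|\E_n[PP^*]\|^{1/2}\|Z\|_\omega\leq C\|Z\|_\omega$. There are at most $2^m$ errors.

Among the other terms, Wick words with $k\geq1$ have expectation zero. In a term that ends with $k=0$, each factor $Y$ either opens a pair or closes the last open pair, and all pairs are closed. These terms are indexed by $NC_2(m)$, and their expectations add up to \eqref{free}.
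\end{proof}

\begin{proposition}\label{general}
Let $D_0,\dots,D_m$ be contractions which are block diagonal for a common partition of $[n]$ into sets of size at most $N$. Suppose that all irreducible representations of $\B$ have dimension at most $d\leq\infty$. Then
\[
\|\Delta\|\leq C\sqrt{\min(N,d)/n}.
\]
\end{proposition}

\begin{proof}
Let $\D$ be the block diagonal algebra. For a contraction $D\in\D$ and $j\in[n]$,
\begin{equation}\label{wrong}
\Big\|\sum_oD(j,o)^*D(j,o)\Big\|\leq\min(N,d).
\end{equation}
Indeed, the sum has at most $N$ nonzero terms. If $d<\infty$, then in each irreducible representation its norm is at most its trace. This is also the trace of $\sum_oD(j,o)D(j,o)^*\leq1$.

The Cauchy--Schwarz inequality for the sum over $j$ in \eqref{rem} gives
\[
\R^\pm_{k,t}\leq K^2n^{-k-1}\sum_p\sum_{f\text{ admissible}}\omega\big(\E[w_p(f)^*D_k(j,o_k)^*D_k(j,o_k)w_p(f)]\big).
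\]
In a remainder, $j$ is either $i_t$, or $o_t$ with $t<k$. So $j$ stays fixed when we sum over $o_k$. By \eqref{wrong} and Lemma \ref{nested}, $\R^\pm_{k,t}\leq C\min(N,d)/n$. Now apply Proposition \ref{reduction}.
\end{proof}

\section{Proof of the main theorem}

We first express the three cases through nonnegative numbers. Let $U=x_1^{\ep_1}\cdots x_\ell^{\ep_\ell}$ with $\ell\geq0$ and $\ep_u\in\{1,*\}$. For $\ep,\ep'\in\{1,*\}$ define
\[
c(\ep',U,\ep)=\varphi\big((x_{\ell+2}^{\ep'}Ux_{\ell+2}^{\ep})^*\,x_{\ell+1}^{\ep'}Ux_{\ell+1}^{\ep}\big).
\]
This paired word is not balanced if $\ep=\ep'$. It is balanced and crossing if $\ep\neq\ep'$ and $\ell\geq1$.

\begin{lemma}\label{cases}
In case (1), some $c(\ep',U,\ep)$ with $\ep\neq\ep'$ and $\ell\geq1$ is positive. In case (2), all of these vanish and some $c(\ep,U,\ep)$ is positive. In case (3), the numbers of both kinds vanish.
\end{lemma}

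\begin{proof}
The vanishing statements are immediate. Let $y_L$ be the average of $x_\nu^{\ep'}Ux_\nu^\ep$ over $L$ distinct indices $\nu>\ell$. By exchangeability, $\varphi(y_L^*y_L)\to c(\ep',U,\ep)$ as $L\to\infty$. So these numbers are nonnegative.

In case (1) or (2), take a word with nonzero expectation as in the statement of the case. Deleting a subword $x_\nu^*x_\nu$ or $x_\nu x_\nu^*$ preserves the expectation, by X1) and X3). Delete such subwords as long as possible. The result $w$ is nonempty, since the original word is crossing or not balanced.

Read $w$ from the right until an index is first repeated. After relabelling, $w=Px_\nu^{\ep'}Ux_\nu^\ep V$, where the indices in $Ux_\nu^\ep V$ are distinct and $\nu$ does not occur in $P$. Replace $\nu$ by $L$ unused indices and average. This gives
\[
0<|\varphi(w)|^2=|\varphi(Py_LV)|^2\leq\|P\|^2\varphi(V^*y_L^*y_LV)=\|P\|^2\varphi(y_L^*y_L).
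\]
Thus $c(\ep',U,\ep)>0$. If $\ep\neq\ep'$, then $\ell\geq1$ because no deletion is possible. In case (1), $w$ is balanced, so $\ep\neq\ep'$. In case (2), the vanishing statement forces $\ep=\ep'$.
\end{proof}

\subsection{The upper bounds}
Let $\B=M_d$, and let $\omega$ have density matrix $\varrho$. Put $\lambda=\|\varrho\|\leq1$. Since the entries commute with $\B$, the $j$-th term of $v_{a,p,g}$ is $b_j\otimes y_jV$, where
\begin{gather*}
b_j=D_k(j,o_k)D_{k-1}(i_k,o_{k-1})\cdots D_0(i_1,p),\qquad y_j=x_{aj}Ux_{o_ti_t},\\
U=x_{o_ki_k}\cdots x_{o_{t+1}i_{t+1}},\qquad V=x_{o_{t-1}i_{t-1}}\cdots x_{o_1i_1}.
\end{gather*}
Conditional independence removes $V$, so that for $J'\subset J$,
\begin{equation}\label{gram}
\Big\|\sum_{j\in J'}b_j\otimes y_jV\Big\|_\omega^2=\sum_{j,j'\in J'}\varphi(y_{j'}^*y_j)\,\omega(b_{j'}^*b_j).
\end{equation}
The matrices $b_j$ make sense for all $f$, admissible or not. Dropping the contraction $D_k(j,o_k)$ and summing as in Lemma \ref{nested}, we get
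\begin{equation}\label{diag}
n^{-k-1}\sum_{p,f}\|b_j\|_\omega^2\leq1 .
\end{equation}
In particular, the terms of \eqref{gram} with $j=j'$ contribute $O(1/n)$ to a remainder.

We factor $b_j=D_k(j,o_k)ML_{i_t}$, where
\[
M=D_{k-1}(i_k,o_{k-1})\cdots D_t(i_{t+1},o_t),\qquad L_i=D_{t-1}(i,o_{t-1})\cdots D_0(i_1,p).
\]
Here $M=1$ if $t=k$, and $L_i=D_0(i,p)$ if $t=1$. The next lemma supplies the extra factor $1/n$ behind the exponent $2$.

\begin{lemma}\label{density}
Let $\rho_t\in M_n(M_d)$ have entries $\rho_t(i,i')=n^{-t}\sum L_i\varrho L_{i'}^*$, where the sum runs over $p$ and all $o_u,i_u$ with $u<t$. Then $0\leq\rho_t\leq\lambda/n$.
\end{lemma}

\begin{proof}
We have $\rho_1=n^{-1}D_0(I_n\otimes\varrho)D_0^*$ and
\[
\rho_{t+1}=n^{-1}D_t\Big(I_n\otimes\sum_i\rho_t(i,i)\Big)D_t^* .
\]
If $\rho_t\leq\lambda/n$, then $\sum_i\rho_t(i,i)\leq\lambda$. The claim follows by induction.
\end{proof}

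Formulas \eqref{gram}, \eqref{diag} and Lemma \ref{density} do not use exchangeability.

\begin{proposition}\label{upper}
In case (2), $|\omega(\Delta)|^2\leq C(n^{-1}+\lambda d/n^2)$. In case (3), $|\omega(\Delta)|^2\leq C/n$.
\end{proposition}

\begin{proof}
By Proposition \ref{reduction}, it suffices to bound the remainders. Split the sum defining $v_{a,p,g}$ into the parts $j<a$ and $j>a$. Let $J_a$ denote either of these two ranges, and let $J'=J\cap J_a$. For distinct $j,j'\in J'$, exchangeability shows that $\varphi(y_{j'}^*y_j)$ is one fixed number $c=c(\ep',U,\ep)$. For $\R^+_{k,t}$ we have $\ep\neq\ep'$ and $\ell=k-t\geq1$. For $\R^-_{k,t}$ we have $\ep=\ep'$.

Since $J_a\setminus J'$ has at most $k$ elements, \eqref{gram} is at most
\[
2c\,\Big\|\sum_{j\in J_a}b_j\Big\|_\omega^2+C\sum_{j\in[n]}\|b_j\|_\omega^2 .
\]
By \eqref{diag}, the second term contributes $O(1/n)$. By Lemma \ref{cases}, the first term vanishes, except for $\R^-_{k,t}$ in case (2). It remains to bound
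\[
Q=n^{-k-2}\sum_{a,p,g}\Big\|\sum_{j\in J_a}D_k(j,o_k)ML_j\Big\|_\omega^2,
\]
where $o_t=a$, and $g$ now runs over all sequences. The matrix $M$ does not depend on $j$. Let $G$ be the block row with entries $D_k(j,o_k)M$ for $j\in J_a$ and zero otherwise. Write $\sum'$ for the sum over $a$ and all $o_u,i_u$ with $u>t$. By Lemma \ref{density},
\[
Q=n^{-(k-t+2)}\sum\nolimits'\Tr(G\rho_tG^*)\leq\lambda n^{-(k-t+3)}\sum\nolimits'\Tr(GG^*).
\]
Now $\Tr(GG^*)\leq\sum_j\Tr(M^*D_k(j,o_k)^*D_k(j,o_k)M)\leq\Tr(M^*M)$. Summing as in Lemma \ref{nested} gives $\sum'M^*M\leq n^{k-t+1}$. Hence $Q\leq\lambda d/n^2$.
\end{proof}

\begin{remark}\label{trace}
For $\omega=\tr_d$ we have $\lambda=1/d$. So in cases (2) and (3), $\tr_d(\Delta)=O(n^{-1/2})$ uniformly in $d$. In case (1), the example below has an error which is a multiple of the identity, and it is visible to the trace as well.
\end{remark}

\subsection{The lower bounds}
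We return to the original matrix $Y_n$. Let $r+(\ell+2)N\leq n$. Put $I_0=[r]$, and let $I_1,\dots,I_{\ell+2}$ be the consecutive intervals of length $N$ which follow it. Let $P_u$ be the inclusion of the coordinates $I_u$ into $\C^n$, and put
\[
Z_u=P_u^*Y_nP_0,\qquad1\leq u\leq\ell+2 .
\]
The entries of these $N\times r$ matrices lie below the diagonal of $Y_n$ and have distinct edges.

A \emph{test word of width $d$} is a product of complex matrices of norm at most one and of matrices $Z_u\otimes1_{d'}$ and $Z_u^*\otimes1_{d'}$, of compatible sizes, which maps some $\C^N\otimes\C^{d_0}$ with $d_0\leq d$ to itself. Here $d'\leq d$ may vary from factor to factor. After padding with zeros, a test word has the form $D_mY_n\cdots Y_nD_0$ with contractions $D_u\in M_n\otimes M_d$. Padding also shows that $\Delta_m(n,d)$ is nondecreasing in $d$.

\begin{lemma}\label{test}
For a test word, a partition $\pi$ contributes zero to \eqref{free} unless each of its pairs joins a factor $Z_u$ to a factor $Z_u^*$.
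\end{lemma}

\begin{proof}
Contracting the pair in $(P_u^*\hY P_v)D(P_{v'}^*\hY P_{u'})$ gives $P_u^*P_{u'}\otimes\E_n[P_vDP_{v'}^*]$. The intervals are disjoint, so this vanishes unless $u=u'$ and $v=v'$.
\end{proof}

The examples use the flip $F$ of $\C^N\otimes\C^N$. The idea of using it as an operator valued constant comes from \cite{CS}; see also \cite{CY}.

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{general}, with one block, shows that $d_n=o(n)$ is always sufficient. Proposition \ref{upper} shows that $d_n=o(n^2)$ is sufficient in case (2), and it proves case (3). It remains to prove necessity in cases (1) and (2).

Choose $c=c(\ep',U,\ep)>0$ by Lemma \ref{cases}. Take $r=N$ and put $\UU=Z_1^{\ep_1}\cdots Z_\ell^{\ep_\ell}$. In each case we define $H_u$ for $u=\ell+1,\ell+2$ and consider the test word
\[
T=H_{\ell+2}^*H_{\ell+1},
\]
which has $m=2\ell+4$ factors $Y_n$. Below, $\varphi$ is applied entrywise.

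\emph{Case (1).} Here $\ep\neq\ep'$ and $\ell\geq1$. Put
\[
H_u=(Z_u^{\ep'}\otimes1)\,F\,(\UU\otimes1)\,F\,(Z_u^{\ep}\otimes1).
\]
Then $T$ has width $N$. The entry of $H_u$ in row $(a,l)$ and column $(p,o)$ is
\[
\sum_jZ_u^{\ep'}(a,j)\,\UU(l,o)\,Z_u^\ep(j,p).
\]
Expand an entry of $\varphi(T)$. By the singleton property, a term vanishes unless $a=p$ in both copies of $H$ and both copies of $\UU$ use the same entries. So $\varphi(T)$ is diagonal. In a diagonal entry there are $N^2$ choices for the two indices $j$, and $N^\ell$ choices for the path in $\UU$. Each surviving term equals $cn^{-\ell-2}$. Therefore
\begin{equation}\label{value}
\varphi(T)=c(N/n)^{\ell+2}\,1_N\otimes1_N,\qquad\E_n[T]=c(N/n)^{\ell+3}\,1_N .
\end{equation}
The only pairing which joins each $Z_u$ to $Z_u^*$ is crossing. By Lemma \ref{test}, the free moment is zero.

\emph{Case (2).} Here $\ep=\ep'$. Let $\Omega:\C^N\to\C^N\otimes\C^N\otimes\C^N$ be the isometry $\Omega e_p=N^{-1/2}\sum_je_j\otimes e_j\otimes e_p$, and put
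\[
H_u=(Z_u^\ep\otimes1\otimes1)\,(F\otimes1)\,(\UU Z_u^\ep\otimes1\otimes1)\,\Omega .
\]
Then $T$ has width $N^2$, with $d_0=1$. The entry of $H_u$ in row $(a,l,p')$ and column $p$ is
\[
\delta_{pp'}N^{-1/2}\sum_{j,o}Z_u^\ep(a,j)\,\UU(l,o)\,Z_u^\ep(o,j).
\]
A term of $\varphi(T)$ vanishes unless $o=a$ in both copies of $H$ and both copies of $\UU$ use the same entries. There are $N^2$ choices for the two indices $j$, and $N^{\ell+1}$ choices for the path in $\UU$, including its endpoints. Each surviving term equals $cN^{-1}n^{-\ell-2}$. Hence $\varphi(T)=c(N/n)^{\ell+2}1_N$, and $\E_n[T]$ is $c(N/n)^{\ell+3}$ times a rank one projection. The matrix $Z_{\ell+1}^\ep$ occurs twice and its adjoint does not occur. By Lemma \ref{test}, the free moment is again zero.

With $\alpha=1$ in case (1) and $\alpha=2$ in case (2), we have shown that
\[
\Delta_{2\ell+4}(n,N^\alpha)\geq c(N/n)^{\ell+3}\qquad\text{whenever }(\ell+3)N\leq n .
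\]
Suppose that $d_n$ is not $o(n^\alpha)$. For a sufficiently small $\tau>0$ and $N=\lfloor\tau n\rfloor$, we have $N^\alpha\leq d_n$ for infinitely many $n$. Thus $\limsup_n\Delta_{2\ell+4}(n,d_n)\geq c\tau^{\ell+3}>0$.
\end{proof}

\section{The extended matrix model with growing blocks}

We now determine how large the blocks in \cite[Section 5]{Liu} may be. Here $\B$ is fixed, and the entries need not commute with it.

\begin{theorem}\label{blocks}
For each $n$, let $(Y(s,n))_{s\in S}$ be a Wigner family over $\B$, whose variances $\eta_s$ and bound $K$ do not depend on $n$. Let $D(\nu,n)\in M_n(\B)$ be constants such that
\begin{itemize}
\item[D1)] $\E_n$ of every $\B$-polynomial in the $D(\nu,n)$ and their adjoints converges in norm,
\item[D2)] $\sup_n\|D(\nu,n)\|<\infty$ for each $\nu$,
\item[D3)] the $D(\nu,n)$ are block diagonal for a common partition of $[n]$ into sets of size at most $N_n$.
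\end{itemize}
Suppose that $N_n=o(n)$, or that the irreducible representations of $\B$ have bounded dimension. Then all joint $\B$-valued moments converge in norm. In the limit, the $Y(s,n)$ are semicircular with variances $\eta_s$, and are free over $\B$ from each other and from the family of constants.

On the other hand, let $0<\tau\leq1$, and let $Y_n$ be as in case (1) of Theorem \ref{main}, for example a symmetric matrix of independent signs. Then there are a UHF algebra $\B$ and finitely many constants satisfying D1)--D3), with $N_n\leq\tau n$ for large $n$, for which the conclusion fails.
\end{theorem}

\begin{proof}
A fixed $\B$-polynomial in the constants is bounded and block diagonal. By Proposition \ref{general}, every mixed moment differs by $o(1)$ from the corresponding expression \eqref{free}. By D1) and D2), the successive contractions in \eqref{free} converge in norm. Their limits give the same formula for the limiting free family. This proves the first assertion.

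For the second, use the example from case (1) with $N=N(n)=\lfloor\tau n/(\ell+3)\rfloor$, ignoring the finitely many $n$ for which this is zero. Let $\B=\bigotimes_nM_{N(n)}$, and place the second leg of the flip in the $n$-th tensor factor of $\B$. Identify the first $(\ell+3)N$ coordinates with $\C^{\ell+3}\otimes\C^N$. As constants, take $e_{uv}\otimes1$ and $e_{uv}\otimes F$ for $0\leq u,v\leq\ell+2$, extended by zero. They satisfy D2) and D3).

Together with zero, these constants are closed under products and adjoints, by rules which do not depend on $n$. Their expectations are the scalars $\delta_{uv}N/n$ and $\delta_{uv}/n$, which converge. An element of $\B$ supported on finitely many tensor factors commutes with all the constants once $n$ is large. So D1) holds for such coefficients, and by density it holds for all coefficients.

The test word $T$ is a fixed monomial in $Y_n$ and these constants. Freeness would give it the limit zero, by Lemma \ref{test}. By \eqref{value}, its limit is $c(\tau/(\ell+3))^{\ell+3}1_\B\neq0$.
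\end{proof}

\begin{remark}
If $N_n=O(n^{1-\gamma})$ for some $\gamma>0$, then D2) can be omitted. In particular, the growth conditions on the constants in \cite{Liu} are not needed in this setting. Indeed, a positive $H\in M_n(\B)$ satisfies $\|H\|\leq\sum_i\|H(i,i)\|\leq n^2\|\E_n[H]\|$. Applying this to all powers of $D^*D$, we get $\|D(\nu,n)\|\leq n^{o(1)}$ from D1). So the error in Proposition \ref{general} still tends to zero. The contractions in \eqref{free} still converge, because the multilinear moment maps of the constants are uniformly bounded by the Banach--Steinhaus theorem.
\end{remark}

\section{Random matrices with a prescribed critical exponent}

We finally drop exchangeability and let a few rows and columns behave differently from the others.

\begin{theorem}\label{all}
For every real $\alpha\geq1$ there is a sequence of selfadjoint matrices $Y_n=n^{-1/2}(x_{ij})$ with critical exponent $\alpha$, such that $x_{ii}=0$ and the $x_{ij}$ with $i>j$ are Haar unitaries in a tracial $C^*$-probability space, conditionally independent over $\C$.
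\end{theorem}

For $\alpha=1$, take independent uniform phases and apply Theorem \ref{main}. From now on let $\alpha>1$, and put
\[
\ell=\lceil\alpha\rceil-1\geq1,\qquad r=\lceil n^{1-\alpha/(\ell+1)}\rceil,\qquad I_0=[r].
\]
Since $1/2<\alpha/(\ell+1)\leq1$, we have $r^2=o(n)$, and $(n/r)^{\ell+1}$ is of exact order $n^\alpha$.

Call an edge \emph{special} if exactly one of its endpoints lies in $I_0$, and \emph{ordinary} otherwise. For $j\leq r<i$, let $x_{ij}$ be the random weighted cyclic shift
\[
x_{ij}=\sum_{u\in\mathbb Z/\ell}\zeta_{ij,u}\,e_{u+1,u}\in M_\ell(L^\infty),
\]
where all $\zeta_{ij,u}$ are independent and uniform on the unit circle. The trace is the expected normalized trace. For the ordinary edges, let the $x_{ij}$ with $i>j$ be the generators of a reduced free group $C^*$-algebra. Let $(\A_0,\varphi)$ be the reduced free product of these two tracial algebras.

The joint distribution does not change when one subdiagonal entry is multiplied by a phase. In particular, all these entries are Haar unitaries.

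\begin{lemma}
The $x_{ij}$ with $i>j$ are conditionally independent over $\C$.
\end{lemma}

\begin{proof}
Since $\varphi$ is a trace, it suffices to show that $\varphi(ab)=\varphi(a)\varphi(b)$ when $a$ and $b$ involve disjoint sets of edges. This is clear if both involve only ordinary entries.

The classical expectation of a word in the special entries is a scalar matrix. Indeed, it vanishes unless the word has as many starred as unstarred letters, and in that case the word is diagonal. Also, its law is invariant under conjugation by the cyclic shift. Classical independence now gives the factorization for special entries.

In general, it suffices to consider alternating products $a=a_q\cdots a_1$ and $b=b_1\cdots b_{q'}$ of centered elements of the two free factors, with $q,q'\geq1$. By freeness, $\varphi(ab)$ is either zero or $\prod_u\varphi(a_ub_u)$, with $a_u$ and $b_u$ in the same factor. The product vanishes by the two cases just treated.
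\end{proof}

We use the notation $y_j=x_{aj}Ux_{o_ti_t}$ of \eqref{gram}.

\begin{lemma}\label{overlap}
Let $j\neq j'$ belong to $J(a,g)$.
\begin{enumerate}
\item For $\R^-_{k,t}$, we have $\varphi(y_{j'}^*y_j)=0$.
\item For $\R^+_{k,t}$ with $t<k$, suppose that $j,j',o_{t+1},\dots,o_k\notin I_0$. Then $\varphi(y_{j'}^*y_j)=0$ unless $i_t,\dots,i_k\in I_0$ and $k-t\geq\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the entry $x_{aj}$ occurs twice and its adjoint does not occur. So phase invariance gives the claim.

In (2), we have $i_t=a$ and
\[
y_{j'}^*y_j=x_{aj'}U^*\,(x_{j'a}x_{aj})\,Ux_{ja}.
\]
The four displayed letters are all special if $a\in I_0$, and all ordinary otherwise. Suppose that the word contains both types, and cut it into maximal runs of one type. A run which avoids the two middle letters has distinct edges. The run containing the middle letters does not reach the right end, so it contains the edge $\{a,j\}$ exactly once. All runs are therefore centered, and the trace vanishes by freeness. If all letters are ordinary, we have a nonempty reduced word in a free group, and the trace again vanishes.

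If all letters are special, then $i_t,\dots,i_k\in I_0$, and $U$ is a product of $k-t$ unstarred weighted shifts. The $(u,v)$ entry of $x_{ja}^*Ux_{ja}$ is $\overline{\zeta_{ja,u}}\,U(u+1,v+1)\,\zeta_{ja,v}$. These phases occur nowhere else, so integrating over them removes the off-diagonal entries. If $0<k-t<\ell$, the diagonal of $U$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
\emph{Sufficiency.} By Lemma \ref{overlap}(1), \eqref{gram} and \eqref{diag}, we have $\R^-_{k,t}\leq1/n$.

For $\R^+_{k,t}$, first separate from $v_{a,p,g}$ the terms in which one of $o_t,\dots,o_k$ lies in $I_0$. Restricting one index $o_u$ to $I_0$ improves the bound \eqref{diag} to $r/n$. By the Cauchy--Schwarz inequality in $j$, these terms contribute $O(r/n)$.

For the remaining terms, Lemma \ref{overlap}(2) leaves only $j=j'$ in \eqref{gram}, unless $k-t\geq\ell$ and $i_t,\dots,i_k\in I_0$. In that exceptional situation we again use the Cauchy--Schwarz inequality in $j$. The exceptional terms contribute at most a constant times
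\[
Q=n^{-k-1}\sum_p\ \sum_{f:\ i_t,\dots,i_k\in I_0}\Tr\big(D_k(j,o_k)ML_{i_t}\varrho L_{i_t}^*M^*D_k(j,o_k)^*\big),\qquad j=o_t .
\]
We sum from the inside. By Lemma \ref{density}, the sum of $L_{i_t}\varrho L_{i_t}^*$ over $i_t\in I_0$, over $p$ and over the earlier indices is at most $n^t\cdot r/n$. For a contraction $D$,
\[
\sum_{i\in I_0}D(i,j)D(i,j)^*\leq\sum_{i\in I_0}\sum_oD(i,o)D(i,o)^*\leq r .
\]
So, for fixed $j$, the sum of $MM^*$ over $i_{t+1},\dots,i_k\in I_0$ and $o_{t+1},\dots,o_{k-1}$ is at most $r^{k-t}$. Finally, $\sum_{j,o}\Tr(D_k(j,o)D_k(j,o)^*)\leq nd$. Thus
\[
Q\leq d\,(r/n)^{k-t+1}\leq d\,(r/n)^{\ell+1}.
\]
Proposition \ref{reduction} gives $\Delta_m(n,d)^2\leq C\big(r/n+d(r/n)^{\ell+1}\big)$. This tends to zero if $d=o(n^\alpha)$.

\emph{Necessity.} Fix $0<\tau<1/(\ell+3)$. Put $h=\lfloor\tau n/r\rfloor$, $N=rh$ and $h'=\lceil h/r\rceil$. For large $n$ we have $r\leq h$, so $h'\leq2h/r$. Take the $N\times r$ submatrices $Z_1,\dots,Z_{\ell+2}$ of Section 4. All their entries are special. Choose isometries
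\begin{gather*}
\Omega_0:\C^N\to\C^r\otimes\C^h,\qquad\Omega_1:\C^h\to\C^r\otimes\C^{h'},\\
\Omega_u:\C^N\otimes\C^{h'h^{u-2}}\to\C^r\otimes\C^{h'h^{u-1}}\qquad(2\leq u\leq\ell).
\end{gather*}
Define
\[
\UU=(Z_\ell\otimes1)\Omega_\ell\cdots(Z_1\otimes1)\Omega_1,\qquad
H_u=(Z_u^*\otimes1)(1_N\otimes\UU)(Z_u\otimes1)\Omega_0,
\]
and $T=H_{\ell+2}^*H_{\ell+1}$. Insert permutations of tensor factors so that each $Z_u$ or $Z_u^*$ acts on the first factor. The other factors have total dimension at most $Nh'h^{\ell-1}\leq2h^{\ell+1}$. So $T$ is a test word of width $2h^{\ell+1}$. The only pairing that joins each $Z_u$ to $Z_u^*$ is crossing, and the free moment is zero by Lemma \ref{test}.

Write $\UU=n^{-\ell/2}\sum_\gamma A_\gamma\otimes U_\gamma$. Here $\gamma$ selects one position in each of $Z_1,\dots,Z_\ell$, the unitary $U_\gamma$ is the product of the selected $x_{ij}$, and $A_\gamma$ is a complex matrix. The $N\times r$ matrix units satisfy $\sum_{o,i}e_{oi}^*e_{oi}=N1_r$, and the $\Omega_u$ are isometries. Hence $\sum_\gamma A_\gamma^*A_\gamma=N^\ell1_h$.

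A product of $\ell$ weighted shifts is diagonal. Therefore $x^*U_\gamma x$ is the same unitary for every weighted shift $x$, and
\[
\varphi\big((x'^*U_\gamma x')^*\,x^*U_\gamma x\big)=1
\]
for any two subdiagonal special entries $x,x'$. As in case (1) of Theorem \ref{main}, a term of $\varphi(T)$ vanishes unless $Z_u^*$ and $Z_u$ use the same entry in each $H_u$, and both copies of $\UU$ use the same $\gamma$. Summing over $\gamma$ and over the two row indices gives
\[
\varphi(T)=n^{-\ell-2}N^2\,\Omega_0^*\Big(1_r\otimes\sum_\gamma A_\gamma^*A_\gamma\Big)\Omega_0=(N/n)^{\ell+2}\,1_N .
\]
Consequently $\Delta_{2\ell+4}(n,2h^{\ell+1})\geq(N/n)^{\ell+3}$, which tends to $\tau^{\ell+3}$. Moreover $2h^{\ell+1}\leq2\tau^{\ell+1}n^\alpha$. If $d_n$ is not $o(n^\alpha)$, then for small $\tau$ this is at most $d_n$ for infinitely many $n$. Hence $\Delta_{2\ell+4}(n,d_n)$ does not tend to zero.
\end{proof}

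\end{document}
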